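# Sharp Stability Analysis of Open Federated Learning Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning (FL) in open systems, where clients with smooth and strongly convex objectives arrive and depart during training. Sun, Fernando, Chen and Shahrampour gave sufficient stability radii for local SGD and local Adam in this setting. For local SGD, we determine the smallest radius exactly, for every learning rate, and show that it also governs the whole trajectory. For local Adam, we remove the bounded-gradient assumption and find a sharp threshold $\kappa_*$ on the condition number. The threshold is explicit for every client schedule with a limiting age profile, and it equals $3+2\sqrt2$ when the two momentum parameters coincide. Below $\kappa_*$, local Adam is stable in every dimension and for every learning rate. Above $\kappa_*$, the model can escape to infinity even when all clients have the same minimizer.

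## I. Introduction

In federated learning [2], clients run a local optimizer on private data and a server periodically averages their models. An FL system is *open* if its population changes while it runs. Such a system has no fixed objective to converge to, so the basic question is whether the model stays bounded.

Sun et al. [1] formalized this question for $\mu$-strongly convex, $L$-smooth objectives whose minimizers have norm at most $r$. For local SGD with learning rate $\eta\le 1/L$ and gradient variance $\sigma^2$, their Theorem 2 gives the stability radius
$$r+\sqrt{\max(3,\kappa)}\sqrt{2r^2+\sigma^2/L^2},\qquad \kappa=L/\mu. \tag{1}$$
Their Theorem 3 gives a radius for local Adam when all stochastic gradients have norm at most $\sigma$ and $\sigma$ is sufficiently small.

These results leave three gaps. The radius (1) has no matching lower bound. Both guarantees concern the expectation of one step, and they cannot simply be iterated, because the next iterate may leave the ball. Finally, under strong convexity the bounded-gradient hypothesis already implies $\|x\|\le r+\sigma/\mu$ at every iterate, so it does not tell us whether Adam itself keeps the model bounded.

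This paper closes these gaps.

- **[Exact radius for local SGD]** We find the smallest radius for every $\eta<2/L$, and no radius exists for larger $\eta$. The same number bounds the long-run second moment under any schedule, and this bound is attained.
- **[Sharp threshold for local Adam]** With only a variance bound on the noise, we prove stability with an explicit radius for $\kappa<\kappa_*$, and we construct divergent systems for every $\kappa>\kappa_*$. Both statements hold for each schedule with a limiting age profile. The stability proof uses $\|x\|_3^3$ as a Lyapunov function common to all clients.
- **[Role of client turnover]** Without a condition on the schedule, local Adam can be unstable for every $\kappa>1$.

### A. Related Work

**Open multi-agent networks.** Hendrickx and Rabbat [3] proved the noiseless case of (1). Zamani, Glineur and Hendrickx [4] obtained the tight bound $\frac r2(\sqrt\kappa+1/\sqrt\kappa)$ for the minimizer of a sum of such functions. That static bound is the limit of our SGD radius as $\eta\to0$, and we use the same description of feasible gradients as they do. Deplano et al. [5] analyze open iterations that satisfy a contraction condition. The analysis of FL with arrivals and departures in [6] assumes bounded iterates.

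**Adaptive federated learning.** Chen, Li and Li [7] showed that local AMSGrad can diverge because normalized steps allow some clients to outvote others. Their example has nonconvex clients. Our lower bounds use this mechanism within the strongly convex class and locate exactly where it starts to work. Wang et al. [8] proposed restarting the local optimizer in every round, and proved convergence to a biased point under the hypothesis that the expected local update is a contraction.

**Stability of stochastic iterations.** Dereich, Do and Jentzen [9] proved a priori bounds for single-machine Adam on a class of strongly convex problems with bounded i.i.d. data. Their setting has neither averaging nor client replacement. To convert a negative drift into a moment bound, we use the exponential method of Hajek [10].

## II. Problem Formulation

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_p$ is the $\ell_p$ norm, and $[v]_j$ is the $j$-th entry of $v$. The vector of ones is $\mathbf 1$, and $\mathbf 1_S$ is the indicator vector of $S$. Throughout, $0<\mu<L$ and
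$$m=\frac{L+\mu}{2},\qquad q=\frac{\kappa-1}{\kappa+1}.$$

### A. Open Federated Learning Architecture

Training starts from a deterministic $x_0\in\mathbb R^d$. In round $t$, each of finitely many eligible clients receives the global model $x_t$ and performs $H$ local steps. The server then forms $x_{t+1}$ by averaging the local models with weights $w_{i,t}\ge0$ that sum to one. Each client is eligible during an interval of rounds. Its *age* $\tau_{i,t}$ is the number of rounds it completed before round $t$.

The arrivals, departures and weights form the *schedule*, which generates a $\sigma$-field $\mathcal S$. Let $\mathcal F_t$ be the history of the rounds before $t$. The schedule is exogenous: given its own past, its future is independent of $\mathcal F_t$. Client $i$ receives its objective $f_i$ on arrival, and this choice may depend on the history.

### B. Local Optimization Methods

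Let $g_n$ be the $n$-th stochastic gradient that a client computes, counted from its arrival. Local SGD subtracts $\eta g_n$ from the local model. Local Adam, in the form studied in [1], subtracts $\eta u_n$, where entrywise
$$h_n=\beta_1h_{n-1}+(1-\beta_1)g_n,\qquad \hat v_n=\max\{\hat v_{n-1},\ \beta_2\hat v_{n-1}+(1-\beta_2)g_n^2\},\qquad u_n=\frac{h_n}{\sqrt{\epsilon+\hat v_n}}.$$
Here $h_0=\hat v_0=0$, $\epsilon>0$ and $0<\beta_1\le\beta_2<1$. A client keeps $(h,\hat v)$ from one round to the next.

### C. Stability in Open FL Systems

The first notion is that of [1]. The second concerns the trajectory.

**Definition 1.** A local update $x\mapsto x^+$ is *one-step stable with radius $R$* if $\|x\|\le R$ implies $\mathbb E[\|x^+\|^2\mid x]\le R^2$.

**Definition 2.** The system is *stable with radius $R$* if $\limsup_{t\to\infty}\mathbb E\|x_t\|^2\le R^2$ for every $x_0$.

### D. Technical Assumptions

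**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2.** The minimizer of every $f_i$ has norm at most $r$, where $r>0$.

**Assumption 3.** Conditionally on the schedule, the objectives assigned so far and all earlier local iterations, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

These are the assumptions used for SGD in [1], and we use them for both methods. The size of an Adam step depends on the client's age, so for Adam we also need to know how the server's weight is distributed over ages.

A *window* is a block of rounds $t,\dots,t+W-1$, and a client is *fresh* if its first round lies in the window. The expected weight of fresh clients of age $\tau$ is
$$\pi_{t,W}(\tau)=\mathbb E\Big[\frac1W\sum_{s=t+\tau}^{t+W-1}\ \sum_{i:\,\tau_{i,s}=\tau}w_{i,s}\ \Big|\ \mathcal F_t\Big].$$

**Assumption 4.** There are a probability distribution $\pi$ on $\{0,1,\dots\}$ and constants $\mathrm{err}_W\to0$ such that, almost surely, $\sum_\tau|\pi_{t,W}(\tau)-\pi(\tau)|\le \mathrm{err}_W$ for all $t$ and $W$.

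The following schedules satisfy it.

- *Restart schedules.* Every client stays for one round, or equivalently resets its optimizer in every round as in [8]. Then $\pi(0)=1$ and $\mathrm{err}_W=0$.
- *Random replacement.* The weights are uniform, and after each round each client is replaced independently with probability $p>0$. Then $\pi(\tau)=p(1-p)^\tau$, and $\mathrm{err}_W=2/(pW)$ works.
- *Regenerative schedules.* The population may vary in size and is entirely replaced at regeneration times, with a bounded conditional mean wait until the next one. The renewal–reward theorem gives $\pi$.

## III. Main Results

### A. System-wide Stability

A one-step estimate can be iterated if it is concave.

**Proposition 1.** Let $\Psi$ be concave and nondecreasing. Suppose that every local step satisfies $\mathbb E\|x^+\|^2\le\Psi(\|x\|^2)$ under the conditioning of Assumption 3. Then $\mathbb E\|x_t\|^2\le\Psi^{\circ tH}(\|x_0\|^2)$ for every schedule, where $\Psi^{\circ k}$ is the $k$-fold composition.

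*Proof.* Condition on $\mathcal S$. By Jensen's inequality, a local step turns a bound $s$ on the second moment into the bound $\Psi(s)$. Averaging preserves a common bound because $\|\cdot\|^2$ is convex. Newcomers start from the average. ∎

### B. Open FL System Stability: SGD

Let $\alpha=\eta m$ and $\gamma=1-\alpha(1-q^2)$. For $R\ge r$, define
$$\phi(R)=\begin{cases}(\eta L-1)R+\eta Lr,&\text{if }(1-\alpha)(1+q)R\le(\eta L-1)r,\\[2pt] (1-\eta\mu)R+\eta\mu r,&\text{if }\alpha<1\text{ and }(1-\alpha)(1-q)R\ge(1-\eta\mu)r,\\[2pt] \sqrt{\gamma\big(R^2+\frac{\alpha}{1-\alpha}r^2\big)},&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem 2.** Let $d\ge2$ and $0<\eta<2/L$. The piecewise quadratic equation
$$R^2=\phi(R)^2+\eta^2\sigma^2$$
has a unique solution $R_{\rm SGD}\ge r$, and the following statements hold.

(a) SGD is one-step stable with radius $R$ for all objectives and noises satisfying Assumptions 1–3 if and only if $R\ge R_{\rm SGD}$.

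(b) Under Assumptions 1–3 and any schedule, local SGD is stable with radius $R_{\rm SGD}$, and $\mathbb E\|x_t\|^2\le\max\{\|x_0\|^2,R_{\rm SGD}^2\}$ for all $t$. Some such system, with $H=1$ and quadratic objectives, has $\|x_t\|\to R_{\rm SGD}$.

(c) If $\eta\le1/L$, then
$$R_{\rm SGD}^2\le\Big(1+\frac{(\kappa-1)^2}{4\kappa(1-\eta m)}\Big)r^2+\frac{(\kappa+1)\eta\sigma^2}{2L}\le\frac{\kappa+1}{2}\Big(r^2+\frac{\eta\sigma^2}{L}\Big).\tag{3}$$
The first inequality is an equality if $\sigma=0$. Both are equalities if $\eta=1/L$ and $\sigma^2\le(2\kappa+1)L^2r^2$.

For $\eta\ge2/L$, no radius has the property in (a).

The radius given by (3) is always strictly smaller than (1). Its noise term also vanishes as $\eta\to0$, so the ratio between (1) and $R_{\rm SGD}$ can be arbitrarily large.

### C. Open FL System Stability: Adam

Define
$$a_n=\frac{1-\beta_1^n}{\sqrt{1-\beta_2^n}},\qquad b=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}},\qquad b_n=b\sqrt{1-(\beta_1^2/\beta_2)^n}.$$
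In one coordinate, $a_n$ is the limiting size of $u_n$ under a large constant gradient, and $b_n$ is the supremum of its size over all gradient sequences. For a bounded sequence $(c_n)$, write
$$\bar c=\sum_{\tau\ge0}\frac{\pi(\tau)}H\sum_{n=\tau H+1}^{(\tau+1)H}c_n .$$
The threshold is
$$\kappa_*=\frac{1+\sqrt\theta}{1-\sqrt\theta},\qquad\text{where}\quad\theta=\frac{\bar a}{\bar a+\bar b}.\tag{4}$$
Thus $\kappa<\kappa_*$ if and only if $q^2<\theta$.

**Theorem 3.** Fix any $\eta>0$, any $H\ge1$, and any schedule satisfying Assumption 4.

(a) Suppose $\kappa<\kappa_*$. Let $\delta=(\bar a-(\bar a+\bar b)q^2)/b\in(0,1]$, choose $W$ with $\mathrm{err}_W\le\delta/4$, and set
$$K=WH,\qquad D=\eta Kb\sqrt d,\qquad \Lambda=r+\sqrt K\Big(D+\frac\sigma L\Big)+\frac1L\sqrt{\frac{d\epsilon}{1-\beta_2}}.$$
Under Assumptions 1–3, local Adam is stable with radius
$$R_{\rm Adam}=\frac1\delta\Big(70\,d^{1/6}\Lambda+25\,d^{1/3}D\log\frac{13d}\delta\Big).$$

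(b) Suppose $\kappa>\kappa_*$. There are $d$, $\sigma$, $x_0$, and objectives and noises satisfying Assumptions 1–3, with every objective minimized at the origin, such that
$$\mathbb P\Big(\liminf_{t\to\infty}\|x_t\|/t>0\Big)\ge\frac12 .$$

(c) In (b), exact gradients suffice for restart schedules. They also suffice for every schedule under consideration when $\kappa>3+2\sqrt2$. In that case the objectives can be drawn i.i.d. from a finite set of quadratics.

Lemma 6 below gives $a_n\le b_n$. The inequality $(1-s)(1-s')\le(1-\sqrt{ss'})^2$ gives $b_n\le b\,a_n$. Hence $1/(1+b)\le\theta\le1/2$, and
$$\frac{\sqrt{1+b}+1}{\sqrt{1+b}-1}\le\kappa_*\le3+2\sqrt2 .$$
The upper value is attained whenever $\beta_1=\beta_2$, and also for restart schedules with $H=1$. For $(\beta_1,\beta_2)=(0.9,0.999)$, the threshold always lies between $2.06$ and $5.83$.

**Remark.** Theorem 3 uses Definition 2 because, in high dimension, Adam violates Definition 1 at all large radii for every $\kappa>1$. Take $d\ge1+16/q^2$, $\nu=2/(d-1)$ and $x=M(1,\nu,\dots,\nu)$. Lemma 5 gives an admissible quadratic whose gradient at $x$ is $mM(1,-\nu,\dots,-\nu)$. For a newcomer with this objective, $\langle x,u_1\rangle/M\to-a_1$ as $M\to\infty$, so its first step increases $\|x\|$.

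Assumption 4 cannot be deleted.

**Proposition 4.** For every $\kappa>1$, $\sigma>0$ and choice of Adam parameters, there are $d$, $r$ and a deterministic schedule, with quadratic objectives and Gaussian noise satisfying Assumptions 1–3, for which local Adam has $\limsup_t\mathbb E\|x_t\|^2=\infty$.

## IV. Conclusions

Local SGD is stable in open systems for every condition number, and Theorem 2 gives its exact radius. Local Adam has such a guarantee, over all dimensions, below the threshold (4) and not above it. We have not decided the boundary case $\kappa=\kappa_*$, and we do not claim that $R_{\rm Adam}$ is optimal. Outside the two cases of Theorem 3(c), our divergent examples use noise whose law depends on the client's age. Whether exact gradients always suffice remains open.

## V. Omitted Proofs

### A. Proof of Theorem 2

We start with a known description of feasible gradients; compare [4, Lemma 2.2].

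**Lemma 5.** Under Assumption 1,
$$\|\nabla f(x)-\nabla f(y)-m(x-y)\|\le mq\|x-y\|.$$
Conversely, if $\|G-my\|\le mq'\|y\|$, there is a symmetric matrix $Q$ with $Qy=G$ and $\|Q-mI\|\le mq'$. For $q'\le q$, its spectrum lies in $[\mu,L]$.

*Proof.* Put $G=\nabla f(x)-\nabla f(y)$. The first claim is a rearrangement of $(L+\mu)\langle G,x-y\rangle\ge\mu L\|x-y\|^2+\|G\|^2$, which is [11, Theorem 2.1.12].

For the converse, take $Q=mI$ if $G=my$. Otherwise take $Q=mI+\frac{\|G-my\|}{\|y\|}U$, where $U$ is a reflection, or the identity, that maps the direction of $y$ to the direction of $G-my$. ∎

*The worst single step.* Let $z$ be the minimizer of $f$. By Lemma 5, the possible values of $x-\eta\nabla f(x)$ fill the ball with center $(1-\alpha)x+\alpha z$ and radius $\alpha q\|x-z\|$, and quadratics attain all of them. Define
$$\Phi(s)=\max_{\|x\|^2\le s,\ \|z\|\le r}\big(\|(1-\alpha)x+\alpha z\|+\alpha q\|x-z\|\big)^2 .$$

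The maximized expression has the form $\ell_1+\ell_2+2\sqrt{\ell_1\ell_2}$, where $\ell_1,\ell_2$ are linear in the Gram matrix of $(x,z)$ and nonnegative on the semidefinite cone. It is therefore concave in the Gram matrix and monotone in the semidefinite order. Since $d\ge2$, every positive semidefinite $2\times2$ matrix is such a Gram matrix. It follows that $\Phi$ is concave and nondecreasing, and that the maximum is attained with $\|x\|^2=s$ and $\|z\|=r$.

Put $\Psi=\Phi+\eta^2\sigma^2$. Assumption 3 gives
$$\mathbb E\|x^+\|^2\le\Psi(\|x\|^2).\tag{5}$$
By rotation invariance, a maximizing quadratic exists at every $x$. Add to its gradient the noise $\pm\sigma v$, with a fair sign and a unit vector $v$ orthogonal to $x-\eta\nabla f(x)$. Then
$$\|x^+\|^2=\Psi(\|x\|^2)\quad\text{surely.}\tag{6}$$

*Evaluation of $\Phi$.* Let $\|x\|=R\ge r=\|z\|$. Then $\lambda=\|x-z\|$ ranges over $[R-r,R+r]$, and
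$$\|(1-\alpha)x+\alpha z\|=p(\lambda):=\sqrt{P-\alpha(1-\alpha)\lambda^2},\qquad P=(1-\alpha)R^2+\alpha r^2 .$$
We maximize $\psi(\lambda)=p(\lambda)+\alpha q\lambda$, using $\alpha(1+q)=\eta L$ and $\alpha(1-q)=\eta\mu$.

If $\alpha\ge1$, the first condition in (2) holds, $\psi$ is increasing, and $\psi(R+r)=(\eta L-1)R+\eta Lr$.

If $\alpha<1$, then $\psi'$ has the sign of the decreasing function $qp(\lambda)-(1-\alpha)\lambda$. The Cauchy–Schwarz inequality gives
$$\psi(\lambda)^2\le\Big(1+\frac{\alpha q^2}{1-\alpha}\Big)P=\gamma\Big(R^2+\frac{\alpha r^2}{1-\alpha}\Big),\tag{7}$$
with equality where $qp(\lambda)=(1-\alpha)\lambda$. There are three cases.

- The maximum is at $R+r$ exactly when $q|(1-\alpha)R-\alpha r|\ge(1-\alpha)(R+r)$. Since $q<1$, this forces $\alpha r>(1-\alpha)R$, and it is equivalent to the first condition in (2).
- The maximum is at $R-r$ exactly when $q((1-\alpha)R+\alpha r)\le(1-\alpha)(R-r)$. This is the second condition in (2).
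- Otherwise the maximum is interior and (7) is attained.

Substituting the maximizer in each case shows that $\Phi(R^2)=\phi(R)^2$.

*The fixed point.* The function $\Psi(s)-s$ is concave. It is positive at $0$, and nonnegative at $r^2$ (take $x=z$). It is negative for large $s$, because
$$\sqrt{\Phi(s)}\le\max\{1-\eta\mu,\ \eta L-1\}\sqrt s+\eta Lr.$$
So it has a unique zero $R_{\rm SGD}^2\ge r^2$, and it is positive before this zero and negative after it. Together with (5) and (6), this proves (a).

Since $\Psi$ is nondecreasing, its iterates converge monotonically to $R_{\rm SGD}^2$. Proposition 1 then gives the upper bounds in (b). For attainment, apply (6) with one new client in each round.

For (c), note that $\alpha<1$. Inequality (7) gives
$$(1-\gamma)R_{\rm SGD}^2\le\frac{\gamma\alpha}{1-\alpha}r^2+\eta^2\sigma^2 .$$
With $1-q^2=4\kappa/(\kappa+1)^2$, this is the first inequality in (3). The second follows from $1-\eta m\ge(\kappa-1)/(2\kappa)$, with equality at $\eta=1/L$.

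Call the middle expression in (3) $\bar R^2$. By (2), $R_{\rm SGD}=\bar R$ whenever $(1-\alpha)(1-q)\bar R\le(1-\eta\mu)r$. For $\sigma=0$, this holds because $(1-q)\bar R\le r$ and $1-\alpha\le1-\eta\mu$. For $\eta=1/L$, it reads $\bar R\le(\kappa+1)r$, which is the stated condition on $\sigma$.

Finally, let $\eta\ge2/L$. Take $f(y)=\frac L2\|y-z\|^2$ with $z$ of norm $r$ pointing opposite to $x$. Then $\|x^+\|=(\eta L-1)\|x\|+\eta Lr>\|x\|$. ∎

### B. Lemmas for Local Adam

Write $\epsilon'=\sqrt{\epsilon/(1-\beta_2)}$ and $\rho=\beta_2/\beta_1\ge1$. Negating all gradients in a coordinate negates $u_n$ in that coordinate. Part (i) of the next lemma is a standard estimate.

**Lemma 6.** In a single coordinate, the following hold.

(i) $|u_n|\le b_n$.

(ii) If $|g_s-G|\le e$ for all $s\le n$, and $G>2e+\epsilon'$, then $u_n\ge a_n\big(1-(2e+\epsilon')/G\big)$.

(iii) Fix $n$ and $C$, and let $G\to\infty$. Then $u_n\to a_n$ uniformly over sequences with $|g_s-G|\le C$. Likewise, $u_n\to b_n$ uniformly over sequences with $|g_s-G\rho^s|\le C$.

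In particular, $a_n\le b_n\le b$.

*Proof.* We have
$$h_n=(1-\beta_1)\sum_{s\le n}\beta_1^{n-s}g_s,\qquad \hat v_n\ge(1-\beta_2)\sum_{s\le n}\beta_2^{n-s}g_s^2 .$$
The Cauchy–Schwarz inequality gives (i).

In (ii), $h_n\ge(1-\beta_1^n)(G-e)$, and induction gives $\hat v_n\le(1-\beta_2^n)(G+e)^2$. Also $\epsilon\le(1-\beta_2^n)\epsilon'^2$. Hence $u_n\ge a_n(G-e)/(G+e+\epsilon')$, which implies the claim.

For (iii), divide the gradients by $G$ and $\epsilon$ by $G^2$, which leaves $u_n$ unchanged. By continuity, the two limits are the values of $u_n$ at $\epsilon=0$ with $g_s=1$ and with $g_s=\rho^s$. Both sequences are nondecreasing, so the lower bound on $\hat v_n$ above is an equality. The first sequence gives $a_n$. The second is the equality case of Cauchy–Schwarz and gives $b_n$. ∎

Let $J(x)$ be the vector with entries $[x]_j\,|[x]_j|$, so that $\nabla\|x\|_3^3=3J(x)$. Pairing a step with $J(x)$ weights coordinate $j$ by $[x]_j^2$, and these are exactly the weights that Lemma 5 controls.

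**Lemma 7.** Let $f$ satisfy Assumption 1, let $x\in\mathbb R^d$, and put $G=\nabla f(x)-\nabla f(0)$. For any $g_1,\dots,g_n$, define $e\in\mathbb R^d$ by $[e]_j=\max_{s\le n}|[g_s-G]_j|$. Then
$$\langle J(x),u_n\rangle\ge\big(a_n-(a_n+b_n)q^2\big)\|x\|^2-\frac{8b}L\|x\|\big(2\|e\|+\sqrt d\,\epsilon'\big).$$

*Proof.* Lemma 5 gives $\|x-G/m\|\le q\|x\|$, and this is the only property of $G$ that we use. After flipping coordinates, we may assume $x\ge0$.

Let $E=2e+\epsilon'\mathbf 1$. Set $\lambda_j=1$ if $[G]_j\le[E]_j$, and $\lambda_j=[E]_j/[G]_j$ otherwise. Lemma 6(i) and (ii) give
$$[u_n]_j\ge a_n-(a_n+b_n)\lambda_j .\tag{8}$$
We claim that
$$\lambda_j[x]_j^2\le[x-G/m]_j^2+2[x]_j[E]_j/m .$$
This is immediate if $[G]_j\le0$. If $[G]_j>0$, multiply the inequality $[x]_j^2\le[x-G/m]_j^2+2[x]_j[G]_j/m$ by $\lambda_j\le1$, and use $\lambda_j[G]_j\le[E]_j$.

Summing over $j$ gives $\sum_j\lambda_j[x]_j^2\le q^2\|x\|^2+2\|x\|\|E\|/m$. Now multiply (8) by $[x]_j^2$ and sum, using $a_n+b_n\le2b$ and $m\ge L/2$. ∎

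Fix a window of $W$ rounds that starts at $t$. Let $K=WH$, $\omega=\eta Kb$ and $D=\omega\sqrt d$. For quantities $X_{i,n}$ attached to the $n$-th step of client $i$, define
$$\operatorname{Av}(X)=\frac1K\sum_{s=t}^{t+W-1}\sum_iw_{i,s}\sum_{n=\tau_{i,s}H+1}^{(\tau_{i,s}+1)H}X_{i,n}.$$
Then
$$x_{t+W}-x_t=-\eta K\operatorname{Av}(u).\tag{9}$$
By Lemma 6(i), every local or global model in the window is within $\omega$ of $x_t$ in $\ell_\infty$, and hence within $D$ in the Euclidean norm.

**Lemma 8.** Let $|X_{i,n}|\le b$, let $(c_n)$ be deterministic with $|c_n|\le b$, and let $\iota\ge0$ be $\mathcal F_t$-measurable. Suppose that $\mathbb E[X_{i,n}\mid\mathcal F_t,\mathcal S]\ge c_n-\iota$ for every step of a fresh client in the window. Then
$$\mathbb E[\operatorname{Av}(X)\mid\mathcal F_t]\ge\bar c-\iota-2b\,\mathrm{err}_W .$$

*Proof.* Condition first on $(\mathcal F_t,\mathcal S)$, which fixes the weights and ages. By Assumption 4, fresh clients contribute at least $\bar c-b\,\mathrm{err}_W-\iota$. The other clients have expected total weight $1-\sum_\tau\pi_{t,W}(\tau)\le\mathrm{err}_W$, so they contribute at least $-b\,\mathrm{err}_W$. ∎

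### C. Proof of Theorem 3(a)

*Drift of the cubic norm.* Write $x=x_t$ and $y=x_{t+W}-x_t$. A fresh client computes at most $K$ gradients in the window, at points $y_s$ within distance $D$ of $x$. With $G$ as in Lemma 7 and gradient noise $\xi_s$,
$$g_s-G=\nabla f(0)+\big(\nabla f(y_s)-\nabla f(x)\big)+\xi_s .$$
We have $\|\nabla f(0)\|\le Lr$. For the other two terms, bound the maximum over $s$ in each coordinate by the root of the sum of squares. This gives
$$\mathbb E[\|e\|\mid\mathcal F_t,\mathcal S]\le Lr+\sqrt K(LD+\sigma).$$

For $x\neq0$, Lemma 7 shows that Lemma 8 applies with
$$X_{i,n}=\frac{\langle J(x),u_{i,n}\rangle}{\|x\|^2},\qquad c_n=(1-q^2)a_n-q^2b_n,\qquad \iota=\frac{16b\Lambda}{\|x\|}.$$
Since $\bar c=b\delta$ and $\mathrm{err}_W\le\delta/4$, equation (9) yields
$$\mathbb E[\langle J(x),y\rangle\mid\mathcal F_t]\le-\omega\Big(\frac\delta2\|x\|^2-16\Lambda\|x\|\Big).$$
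This inequality is trivial for $x=0$.

For real $s$ and $h$, Taylor's formula gives $|s+h|^3\le|s|^3+3s|s|h+3|s|h^2+|h|^3$. Since $\|y\|_\infty\le\omega$ and $\|y\|\le D\le\Lambda$, summing over coordinates gives
$$\|x+y\|_3^3\le\|x\|_3^3+3\langle J(x),y\rangle+3\omega\Lambda\|x\|+\omega\Lambda^2 .$$
Take expectations and use $17\Lambda\|x\|\le\frac\delta4\|x\|^2+289\Lambda^2/\delta$. With $R_0=35\Lambda/\delta$, we obtain
$$\mathbb E\big[\|x_{t+W}\|_3^3\mid\mathcal F_t\big]\le\|x_t\|_3^3-\frac{3\omega\delta}4\big(\|x_t\|^2-R_0^2\big).\tag{10}$$

*From drift to moments.* Let $V_k=\|x_{kW}\|_3$ and $\Delta=\omega d^{1/3}$, so that $|V_{k+1}-V_k|\le\Delta$. Suppose $V_k\ge2R_0$. Then $\|x_{kW}\|^2-R_0^2\ge\frac34V_k^2$. By (10) and the concavity of the cube root,
$$\mathbb E[V_{k+1}\mid\mathcal F_{kW}]\le V_k-\tfrac3{16}\omega\delta\le V_k-\tfrac16\omega\delta .$$
Set $\lambda=\omega\delta/(12\Delta^2)$, so that $\lambda\Delta\le1$. Since $\exp(s)\le1+s+s^2$ for $|s|\le1$,
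$$\mathbb E\big[\exp(\lambda(V_{k+1}-V_k))\mid\mathcal F_{kW}\big]\le1-\frac{\delta^2}{144d^{2/3}} .$$

Let $Z_k=\exp(\lambda(V_k-2R_0-\Delta))$. In the remaining case $V_k<2R_0$, we have $Z_{k+1}\le1$. Therefore
$$\mathbb EZ_{k+1}\le\Big(1-\frac{\delta^2}{144d^{2/3}}\Big)\mathbb EZ_k+1,\qquad\text{and so}\qquad\limsup_k\mathbb EZ_k\le\frac{144d^{2/3}}{\delta^2}.$$
Now $V_k\le2R_0+\Delta+\lambda^{-1}\log(3+Z_k)$, and $\log^2(3+z)$ is concave for $z\ge0$. The inequalities of Minkowski and Jensen give
$$\limsup_k(\mathbb EV_k^2)^{1/2}\le2R_0+\Delta+2\lambda^{-1}\log(13d/\delta).$$

Every model in window $k$ has norm at most $d^{1/6}V_k+D$. Moreover, $d^{1/6}\Delta=D$ and $d^{1/6}/\lambda=12d^{1/3}D/\delta$. Hence
$$\limsup_t(\mathbb E\|x_t\|^2)^{1/2}\le\frac{70d^{1/6}\Lambda}\delta+2D+\frac{24d^{1/3}D}{\delta}\log\frac{13d}\delta\le R_{\rm Adam}.\qquad∎$$

### D. Proof of Theorem 3(b) and (c)

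We give three constructions that share one argument. Construction A assumes $q^2>1/2$. For it, choose integers $\ell,d$ with $1/2<\ell/d<q^2$ and put $\tilde b_n=a_n$. Constructions B and C assume $q^2>\theta$. For them, choose $\theta<\ell/d<q^2$ and put $\tilde b_n=b_n$. In all cases,
$$c_n=\frac{\ell\,\tilde b_n-(d-\ell)a_n}d\quad\text{satisfies}\quad|c_n|\le b\ \text{ and }\ \bar c>0 .$$

Each client independently draws a uniform $\ell$-element set $S$ of coordinates, which it will push outward. Windows start at multiples of $W$. Each construction specifies a number $\zeta\in(0,1)$ that does not depend on $W$. Let
$$\mathcal C=\{x:\ \|x-M\mathbf 1\|_\infty\le\zeta M\text{ for some }M\ge M_0\},\qquad x_0=M_0\mathbf 1,$$
where $M_0$ is chosen last. Once some window starts outside $\mathcal C$, all further newcomers receive $\frac m2\|\cdot\|^2$ with exact gradients.

Put $\iota=\zeta\bar c/6$ and choose $W$ with $2b\,\mathrm{err}_W\le\iota$. For all large $M_0$, each construction has the following property.

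> **(P)** Suppose all windows so far have started in $\mathcal C$. For each fresh client, with probability at least $1-\iota/(2b)$ given $\mathcal F_t$, $\mathcal S$ and its set $S$, all its steps in the window satisfy $|[u_n]_j+\tilde b_n|\le\iota$ for $j\in S$, and $|[u_n]_j-a_n|\le\iota$ for $j\notin S$.

*Property (P) implies divergence.* Averaging over $S$ shows that $\mathbb E[-[u_n]_j\mid\mathcal F_t,\mathcal S]$ is within $2\iota$ of $c_n$ for fresh clients. Let $U=\eta K\bar c$. Applying Lemma 8 with both signs and using (9), we get
$$\big\|\mathbb E[x_{t+W}-x_t\mid\mathcal F_t]-U\mathbf 1\big\|_\infty\le3\eta K\iota=\zeta U/2 .\tag{11}$$

Let $M_k=M_0+kU$, and let $Y_k$ be the sum of the first $k$ window increments, each centered by its conditional mean. Every coordinate of $Y_k$ is a martingale with increments bounded by $2\omega$. By the Azuma–Hoeffding inequality,
$$\mathbb P\big(\|Y_k\|_\infty>\zeta M_k/2\text{ for some }k\big)\le2d\sum_{k\ge1}\exp\Big(-\frac{\zeta^2M_k^2}{32k\omega^2}\Big).$$
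Since $M_k^2/k\ge2M_0U+kU^2$, this is at most $1/2$ for large $M_0$. On the complementary event, induction with (11) gives $\|x_{kW}-M_k\mathbf 1\|_\infty\le\zeta M_k$ for all $k$. Thus every window starts in $\mathcal C$, and $\|x_t\|$ grows linearly.

*Construction A: exact gradients, $\kappa>3+2\sqrt2$.* Choose $\nu\in(0,1)$ with $(1+\nu)^2\ell/d\le q^2$. For each $S$, Lemma 5 gives a symmetric $Q_S$ with spectrum in $[\mu,L]$ and
$$Q_S\mathbf 1=m\big(\mathbf 1-(1+\nu)\mathbf 1_S\big).$$
A client with set $S$ receives $f(y)=\frac12\langle y,Q_Sy\rangle$. Here we keep this rule even after leaving $\mathcal C$, which does not affect the argument above. The objectives are then i.i.d.

Take $\zeta=m\nu/(2L\sqrt d)$. For $x_t\in\mathcal C$, the entries of $Q_Sx_t$ are at most $-m\nu M_0/2$ on $S$, and at least $mM_0/2$ off $S$. During the window the gradient changes by at most $LD$. Lemma 6(iii) gives (P) for large $M_0$.

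*Construction B: any schedule, $\kappa>\kappa_*$.* Choose $q'<q$ and $\zeta\in(0,1)$ with
$$\frac\ell d\Big(\frac{1+\zeta}{1-\zeta}\Big)^2\le q'^2 .$$
For $x=x_t\in\mathcal C$, let $x_S$ agree with $x$ on $S$ and vanish elsewhere. Then $\|x_S\|\le q'\|x\|$. Lemma 5 gives a symmetric $Q$ with $\|Q-mI\|\le mq'$ and $Qx=m(x-x_S)$. A fresh client with set $S$ receives $f(y)=\frac12\langle y,Qy\rangle$.

During its arrival window, the client's gradient noise is
$$\xi_n=-A\rho^n\chi_n\mathbf 1_S,$$
and afterwards the noise is zero. The $\chi_n$ are independent. With $p_0=\iota/(2bK)$, each equals $1$ with probability $1-p_0$ and equals $1-1/p_0$ otherwise. The noise is centered and bounded, so Assumption 3 holds with a finite $\sigma$.

With probability at least $1-\iota/(2b)$, all the client's $\chi_n$ equal $1$. Then $[g_n]_j$ is within $LD$ of $-A\rho^n$ on $S$, and within $LD$ of $m[x]_j\ge m(1-\zeta)M_0$ off $S$. Lemma 6(iii) gives (P) for large $A$ and $M_0$. This proves (b).

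*Construction C: exact gradients, restart schedules.* Take $W=1$, and let $q'$, $\zeta$ and $Q$ be as in Construction B. We add $N$ coordinates that record the local step number, which lets us build the perturbations $\xi_n=-A\rho^n\mathbf 1_S$ into the objective.

The model is now $(x,z)\in\mathbb R^d\times\mathbb R^N$, while $\mathcal C$ and (P) refer to $x$ only. We start from $z=0$ and maintain $\|z\|_\infty\le\omega$ at the start of each round. Given the current model $(x,z)$, choose $s\in\{\pm1\}^N$ with $[s]_j[z]_j\ge0$ for all $j$, and let
$$f^0(x',z')=\tfrac12\langle x',Qx'\rangle+\tfrac m2\|z'\|^2+\tfrac1N\langle\mathbf 1,x'\rangle\langle s,z'\rangle .$$
Run $H$ auxiliary Adam steps from $(x,z)$ with gradients $\nabla f^0+(\xi_n,0)$, and call the query points $y_1,\dots,y_H$.

The coupling term changes each $x$-entry of the gradient by at most $2\omega$. So the auxiliary run satisfies (P) for large $A$ and $M_0$, and $A$ can be chosen independently of $N$.

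The $j$-th $z$-entry of the gradient is within $(2m+d)\omega$ of $[s]_j\langle\mathbf 1,x\rangle/N$. Note that $a_n\ge1-\beta_1$. For $M_0$ large in terms of $N$, Lemma 6(iii) therefore shows that every step moves $[z]_j$ in the direction $-[s]_j$ by at least $\eta(1-\beta_1)/2$. The total move is at most $\omega$, so the bound $\|z\|_\infty\le\omega$ is preserved, including after averaging. It also follows that the query points are pairwise at distance at least
$$\Gamma=\eta(1-\beta_1)\sqrt N/2 .$$

Fix a smooth function $\varphi$ with $\varphi(0)=1$ that vanishes on $[1/4,\infty)$. The client receives
$$f(y)=f^0(y)+\sum_{n=1}^H\big\langle(\xi_n,0),\,y-y_n\big\rangle\,\varphi\big(\|y-y_n\|^2/\Gamma^2\big).$$
Then $\nabla f(y_n)=\nabla f^0(y_n)+(\xi_n,0)$, so Adam with exact gradients of $f$ reproduces the auxiliary run. Differentiating twice gives
$$\|\nabla^2f-mI\|\le mq'+\sqrt{d/N}+C_\varphi\max_n\|\xi_n\|/\Gamma,$$
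where $C_\varphi$ depends only on $\varphi$. Choose $N$ so that the right side is at most $mq$, which gives Assumption 1. Then take $M_0$ large enough that, in addition to the earlier requirements, the added terms vanish near the origin. The origin is then the minimizer of $f$. Constructions A and C prove (c). ∎

### E. Proof of Proposition 4

Choose $d>q^{-2}$ and $\nu>0$ with $(1+\nu)^2\le q^2d$. Lemma 5 gives a symmetric $Q_1$ with spectrum in $[\mu,L]$ and $Q_1\mathbf 1=m(\mathbf 1-(1+\nu)\mathbf 1_{\{1\}})$. Obtain $Q_2,\dots,Q_d$ by cyclic shifts of the coordinates.

We use two kinds of clients.

- A *team* has $d$ members. Member $j$ has objective $\frac12\langle y,Q_jy\rangle$ and noise $\chi_n(\mathbf 1-\mathbf 1_{\{j\}})$. The $\chi_n$ are i.i.d. $\mathcal N(0,\sigma^2/d)$ and are shared within the team.
- An *anchor* stays for one round and uses exact gradients of $\frac m2\|y-M\mathbf 1\|^2$.

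Set $r=M\sqrt d$ and $x_0=M\mathbf 1$. In stage $k=1,2,\dots$, a new team joins and waits for $T_k'$ rounds, during which all weight goes to successive anchors. The team then receives all the weight, equally divided, for $T_k$ rounds, and leaves. By cyclic symmetry, $x_t=X_t\mathbf 1$ for a scalar $X_t$.

Let $\omega_1=\eta Hb$. Every round changes $X_t$ by at most $\omega_1$, and an anchor moves it toward $M$ whenever $|X_t-M|\ge\omega_1$. Waiting therefore preserves the inequality $X_t\ge M-2\omega_1$, and it keeps $|X_t|$ below a constant that does not depend on $T_k'$. Fix $M$ so large that $X_t\ge M-2\omega_1-1$ forces the $j$-th gradient entry of member $j$ to be at most $-1$ throughout round $t$.

Suppose stage $k$ starts with $X_t\ge M-2\omega_1$. As long as $X_t\ge M-2\omega_1-1$, member $j$ has $[h]_j\le-(1-\beta_1)$. In the $s$-th weighted round, $[\hat v]_j=O(s^2)$ uniformly in $T_k'$. Hence the moves of the members in their own coordinates add at least $c_k/s$ to $X_t$, where $c_k>0$ does not depend on $T'_k$. Choose $T_k$ with $\sum_{s\le T_k}c_k/s\ge k+1$.

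In each other coordinate of a member, $\mathbb E|h|$ is bounded uniformly in $T_k'$ during these $T_k$ rounds. On the other hand, $\hat v\ge(1-\beta_2)\max_ng_n^2$, with the maximum over past steps, and this tends to infinity in probability as $T_k'\to\infty$. Choose $T_k'$ so that, with probability at least $1-2^{-k-1}$, the total absolute contribution of these coordinates to $X_t$ over the $T_k$ rounds is at most $1$.

On this event, induction over rounds gives $X_t\ge M-2\omega_1-1$ throughout the stage, and the stage ends with $X_t\ge M-2\omega_1+k$. All stages succeed with probability at least $1/2$. Since the stages end at deterministic times, $\limsup_t\mathbb E\|x_t\|^2=\infty$. ∎
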